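# A short proof of posterior consistency for the nonparametric graphical model for counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The COunt Nonparametric Graphical Analysis (CONGA) model of Roy and Dunson is a Markov random field for counts with bounded edge potentials and nonparametric random effects. Its main theoretical guarantee is posterior consistency, which was argued through Kullback-Leibler support and Schwartz's theorem. In this article, we give a direct proof under the same assumptions. A single pointwise lower bound on the probability mass function, together with Hoeffding's inequality and the law of large numbers, gives almost sure consistency in total variation. A separate identifiability argument shows that the posterior also concentrates at the true edge coefficients and random effects distributions.

## 1. Introduction

Markov random fields for unbounded counts are hard to normalize, and the Poisson auto-model of Besag (1974) excludes positive interactions for this reason. Roy and Dunson (2020) removed the restriction by passing the counts through a power of the arctangent in the edge potentials. They let the node parameters be random effects with unknown distributions. Their main result (Theorem 3 of the arXiv version, to which we refer throughout) is that the posterior is consistent.

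The usual route to such a result has three stages. One first shows that the prior charges every Kullback-Leibler neighbourhood of the truth. The theorem of Schwartz (1965), which rests on exponentially consistent tests and a lower bound for the marginal likelihood, then gives weak consistency. For counts, this is upgraded to total variation as in Canale and Dunson (2011). Roy and Dunson approach the first stage by differentiating the normalizing constant and applying dominated convergence. Datta et al. (2023), following Ghosal et al. (1999), carry it out for univariate Poisson mixtures by estimating the body and the tail of the divergence separately.

We replace the first two stages by an elementary inequality. On a small enough neighbourhood of the true parameter $\kappa^0$, the probability mass function (pmf) satisfies
$$p_\kappa(x)\ge e^{-\epsilon(1+x_1+\cdots+x_P)}\,p_{\kappa^0}(x)\qquad\text{for every } x .$$
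The likelihood ratio is then bounded below, uniformly over the neighbourhood, in terms of the total count alone. We need no divergences, derivatives, dominated convergence or general consistency theorem, and no result of Roy and Dunson.

Several of our devices are borrowed. Schwartz (1965) treated the numerator and denominator of the posterior separately and bounded the former by a change of measure. Freedman (1963) and Diaconis and Freedman (1990) compared the posterior with the empirical frequencies in discrete problems. Kleijn (2017) showed in general that domination of the truth by local prior predictive distributions can replace the Kullback-Leibler condition. Ghosal and van der Vaart (2001) compared mixing distributions on small cells.

Roy and Dunson define consistency through neighbourhoods of the true pmf, but word their theorem in terms of the parameter $\kappa$. Passing from the pmf to $\kappa$ requires identifiability, which their argument does not address. We supply this step too, so both readings are covered. It uses moments, as in the classical theory of Poisson mixtures (Teicher, 1961), and the periodicity of the tangent.

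Section 2 recalls the model, Section 3 states the results and Section 4 discusses their scope. Complete proofs are in the Appendix.

## 2. Modeling

For $x\in\{0,1,2,\ldots\}^P$, write $|x|=\sum_j x_j$, $x!=\prod_j x_j!$ and $\lambda^x=\prod_j\lambda_j^{x_j}$. Let $e_j$ be the $j$-th unit vector.

### 2.1 Model

Fix $P$ and $\theta>0$. Let $F(u)=(\tan^{-1}u)^\theta$ and $U=(\pi/2)^\theta$. For $\beta\in\mathbb R^q$ with $q=P(P-1)/2$, put
$$H_\beta(x)=\sum_{j<l}\beta_{jl}F(x_j)F(x_l),\qquad\text{so that}\qquad |H_\beta(x)|\le U^2\|\beta\|_1 .$$
Given node parameters $\alpha\in\mathbb R^P$, the CONGA pmf is
$$f(x\mid\alpha,\beta)=\frac{\exp\{\alpha\cdot x-H_\beta(x)\}}{x!\,A(\alpha,\beta)},\qquad A(\alpha,\beta)=\sum_{y}\frac{\exp\{\alpha\cdot y-H_\beta(y)\}}{y!}. \tag{1}$$
The series converges locally uniformly, so $A$ is continuous. The term $y=0$ shows that $A\ge1$.

Each observation has its own node parameters, drawn independently as $\alpha_{tj}\sim G_j$. With $\kappa=(\beta,G_1,\ldots,G_P)$ and $G=G_1\otimes\cdots\otimes G_P$, the observations $X_1,X_2,\ldots$ are therefore independent with the strictly positive pmf
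$$p_\kappa(x)=\int f(x\mid\alpha,\beta)\,G(d\alpha).$$

### 2.2 Prior structure

Each $G_j$ ranges over the probability measures on $\mathbb R$ with the weak topology, and $\kappa$ carries the product topology. The prior is $\Pi=\chi\otimes\tilde\Gamma_1\otimes\cdots\otimes\tilde\Gamma_P$, where $\chi$ is the prior on $\beta$ and $\tilde\Gamma_j$ is the prior on $G_j$. Roy and Dunson take $\chi$ Gaussian and give the law of $e^{\alpha_{tj}}$ a Dirichlet process prior with a Gamma base measure. Our proofs do not depend on these choices. The posterior is
$$\Pi_n(d\kappa)\propto\prod_{t=1}^n p_\kappa(X_t)\,\Pi(d\kappa).$$

## 3. Theoretical properties

Write $\kappa^0=(\beta^0,G_1^0,\ldots,G_P^0)$ for the truth and $p_0=p_{\kappa^0}$. The expectation $E_0$ and all almost sure statements refer to sampling from $p_0$. The assumptions are those of Roy and Dunson.

*Assumptions*

1. For some $T>0$ and every $j$, $G_j^0([-T,T])=1$ and $G_j^0$ belongs to the support of $\tilde\Gamma_j$.
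2. For some $C>0$, $\|\beta^0\|_\infty<C$, and $\beta^0$ belongs to the support of $\chi$.
3. $E_0|X_1|<\infty$.

The bounds $T$ and $C$ restrict only the truth. Assumptions 1 and 2 give every neighbourhood of $\kappa^0$ positive prior probability. They also imply Assumption 3, since $p_0(x)\le \exp(T|x|+U^2\|\beta^0\|_1)/x!$.

**Theorem 1.** *Under Assumptions 1–3, for every $\rho>0$,*
$$\Pi_n\Big(\kappa:\sum_x|p_\kappa(x)-p_0(x)|<\rho\Big)\to1\quad\text{almost surely.}$$

This is the theorem of Roy and Dunson in the strong form that they describe. Beyond positivity of the pmf, its proof uses the model only through the following bound.

**Lemma 1.** *Under Assumption 1, for every $\epsilon>0$ there is an open neighbourhood $V$ of $\kappa^0$ such that*
$$p_\kappa(x)\ge e^{-\epsilon(1+|x|)}p_0(x)\qquad\text{for all }\kappa\in V\text{ and all }x. \tag{2}$$

The bound has to be one-sided. If the support of $G_j$ is unbounded above, then for every $L$ there is $c_L>0$ with $p_\kappa(ke_j)\ge c_Le^{Lk}/k!$ for all $k$, whereas $p_0(ke_j)\le e^{Tk}/k!$. Almost every draw from the Dirichlet process prior has such a support. Thus the two-sided linear bound on the log-likelihood ratio in the original argument cannot hold for the mixtures $p_\kappa$. A lower bound lets us discard the tails of $G_j$.

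The next result gives the conclusion for the parameter itself.

**Theorem 2.** *Under Assumptions 1–3, $\Pi_n(W)\to1$ almost surely for every open neighbourhood $W$ of $\kappa^0$.*

The step from the proof of Theorem 1 to Theorem 2 is deterministic. The interactions vanish at the points $ke_j$, so the probabilities there control the random effects whatever the value of $\beta$. The probabilities at the points $ke_j+e_l$ then determine $\beta_{jl}$.

## 4. Discussion

Taking logarithms and expectations in (2) bounds the Kullback-Leibler divergence on $V$ by $\epsilon(1+E_0|X_1|)$. Hence the Kullback-Leibler support property asserted by Roy and Dunson also follows, although we do not use it.

Theorem 1 holds with the same proof for any bounded $F$, while our proof of Theorem 2 is specific to powers of the arctangent. Like the original theorem, both concern the exact posterior with $P$ and $\theta$ fixed. They do not cover the pseudo-posterior used for computation.

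## Appendix

### Proof of Lemma 1

The function $\log A$ is uniformly continuous on the compact set $[-T-1,T+1]^P\times\{\|\beta-\beta^0\|_1\le1\}$. Let $\omega$ be its modulus of continuity there, for the distance $\max(\|\alpha-\alpha'\|_\infty,\|\beta-\beta'\|_1)$. Choose $0<\eta\le\min(1,\epsilon)$ with $(P+U^2)\eta+\omega(\eta)\le\epsilon$.

Take points $s_0<\cdots<s_r$ in $[-T-1,T+1]$ with $s_0<-T$, $s_r>T$ and gaps less than $\eta$, avoiding the countably many atoms of the $G_j^0$. The open intervals $I_i=(s_{i-1},s_i)$ carry all the mass of each $G_j^0$. Define
$$V=\big\{\kappa:\ \|\beta-\beta^0\|_1<\eta,\ \ G_j(I_i)>e^{-\eta}G_j^0(I_i)\text{ whenever }G_j^0(I_i)>0\big\}.$$
This set contains $\kappa^0$. It is open because the mass of an open interval is lower semicontinuous in the weak topology.

Let $\kappa\in V$ and let $Q=I_{i_1}\times\cdots\times I_{i_P}$ be a box. Then $G(Q)\ge e^{-P\eta}G^0(Q)$. For $\alpha,\alpha'\in Q$, (1) gives
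$$\log\frac{f(x\mid\alpha,\beta)}{f(x\mid\alpha',\beta^0)}\ge-\eta|x|-U^2\eta-\omega(\eta).$$
Summing over the boxes, which are disjoint and carry all of $G^0$, we obtain
$$p_\kappa(x)\ge\sum_Q G(Q)\inf_{\alpha\in Q}f(x\mid\alpha,\beta)\ge e^{-\epsilon(1+|x|)}\sum_Q G^0(Q)\sup_{\alpha'\in Q}f(x\mid\alpha',\beta^0)\ge e^{-\epsilon(1+|x|)}p_0(x).\qquad\blacksquare$$

### Proof of Theorem 1

We use the inequality of Hoeffding (1963): the mean of $n$ independent Bernoulli variables differs from its expectation by more than $\delta$ with probability at most $2e^{-2n\delta^2}$.

Fix $x$ and $\delta>0$. Let $\hat p_n$ be the fraction of $X_1,\ldots,X_n$ equal to $x$, and put
$$R_n(\kappa)=\prod_{t=1}^n\frac{p_\kappa(X_t)}{p_0(X_t)},\qquad B_n=\{\kappa:|p_\kappa(x)-\hat p_n|>\delta\},\qquad N_n=\int_{B_n}R_n\,d\Pi .$$
The factor $R_n(\kappa)$ converts sampling from $p_0$ into sampling from $p_\kappa$. So by Tonelli's theorem,
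$$E_0N_n=\int \Pr\nolimits_\kappa\big(|p_\kappa(x)-\hat p_n|>\delta\big)\,\Pi(d\kappa)\le2e^{-2n\delta^2}.$$
Thus $\sum_n e^{n\delta^2}N_n$ has finite expectation, and $e^{n\delta^2}N_n\to0$ almost surely.

Take $V$ from Lemma 1, with $\epsilon(1+E_0|X_1|)<\delta^2$. By the strong law of large numbers, almost surely for all large $n$,
$$\int R_n\,d\Pi\ge\Pi(V)\exp\Big\{-\epsilon\sum_{t=1}^n(1+|X_t|)\Big\}\ge\Pi(V)e^{-n\delta^2}.$$
Since $\Pi(V)>0$, we get $\Pi_n(B_n)=N_n/\int R_n\,d\Pi\to0$ almost surely. Also $\hat p_n\to p_0(x)$ almost surely. A union bound now gives, for every finite set $S$ and every $\delta>0$,
$$\Pi_n(W_{S,\delta})\to1\ \text{ almost surely},\qquad W_{S,\delta}=\Big\{\kappa:\max_{x\in S}|p_\kappa(x)-p_0(x)|\le2\delta\Big\}. \tag{3}$$
On $W_{S,\delta}$,
$$\sum_x|p_\kappa(x)-p_0(x)|=2\sum_x\{p_0(x)-p_\kappa(x)\}^+\le4\delta\,\#S+2\sum_{x\notin S}p_0(x).$$
This is less than $\rho$ once $S$ is chosen large and then $\delta$ small. $\blacksquare$

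### Proof of Theorem 2

We use three textbook facts. For the first two, see Billingsley (1995, Sections 25, 29 and 30).

- **(F1)** If finite measures $\nu_m$ on $\mathbb R^d$ satisfy $\sup_m\int\|\lambda\|^k\,d\nu_m<\infty$ for every integer $k\ge0$, then a subsequence converges weakly to a finite measure, with convergence of all moments.
- **(F2)** A compactly supported finite measure on $\mathbb R^d$ is the only finite measure with its moments.
- **(F3)** A bounded holomorphic function on $\operatorname{Re}z>2$ that vanishes at $3,4,\ldots$ is identically zero.

Fact (F3) is a special case of Carlson's theorem. It follows on substituting $\zeta=(z-3)/(z-1)$ in the Blaschke condition $\sum_k(1-|\zeta_k|)<\infty$ for the zeros of a nonzero bounded holomorphic function on the unit disc (Rudin, 1987, Theorem 15.23). We apply it as in the standard proof of the Müntz–Szász theorem.

**Lemma 2.** *Let $\mu\ne0$ and $\tilde\mu$ be finite measures on $[e^{-T},e^T]$, and let $c\in\mathbb R$. If $\int u^k\,d\tilde\mu=e^{cF(k)}\int u^k\,d\mu$ for all integers $k\ge0$, then $c=0$.*

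*Proof.* The functions $M(z)=\int u^z\,d\mu$ and $\tilde M(z)=\int u^z\,d\tilde\mu$ are entire, and are $O(e^{T\operatorname{Re}z})$ on $\operatorname{Re}z>2$. The series
$$\tan^{-1}z=\frac\pi2-\frac1z+\frac1{3z^3}-\cdots$$
extends the arctangent to this half-plane, with values within $2/3$ of $\pi/2$. So $F$ extends to a bounded holomorphic function there. By (F3), $e^{-Tz}\{\tilde M(z)-e^{cF(z)}M(z)\}$ vanishes identically. Setting $z=\tan w$ gives
$$\tilde M(\tan w)=\exp(cw^\theta)\,M(\tan w),\qquad \tan^{-1}2<w<\pi/2 .$$
Both sides are holomorphic on the connected open set $\{\operatorname{Re}w>0\}\setminus(\pi/2+\pi\mathbb Z)$, so they agree throughout it. At $w=\pi/4$ and $w=5\pi/4$ we have $\tan w=1$, and $M(1)>0$. Hence $c(\pi/4)^\theta=c(5\pi/4)^\theta$, so $c=0$. $\blacksquare$

By (3), it suffices to show that $W$ contains some $W_{S,\delta}$. Suppose it does not. Then there are $\kappa_m=(\beta^m,G_1^m,\ldots,G_P^m)\notin W$, $m\ge1$, with $p_{\kappa_m}(x)\to p_0(x)$ for every $x$. We reach a contradiction by finding a subsequence that converges to $\kappa^0$.

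Put $\kappa_0=\kappa^0$. For $m\ge0$, let $\nu_m$ be the image of the measure $G^m(d\alpha)/A(\alpha,\beta^m)$ under $\alpha\mapsto\lambda=(e^{\alpha_1},\ldots,e^{\alpha_P})$. Its mass is at most one, and by (1),
$$\int\lambda^x\,d\nu_m=x!\,p_{\kappa_m}(x)\exp\{H_{\beta^m}(x)\}. \tag{4}$$

*Compactness.* Since $F(0)=0$, we have $H_\beta(ke_j)=0$ for every $\beta$. So (4) gives $\int\lambda_j^k\,d\nu_m\to\int\lambda_j^k\,d\nu_0$ for all $j$ and $k$. By (F1), we may pass to a subsequence along which $\nu_m\to\nu$ weakly, with all moments. By (F2), $\nu$ has the same one-dimensional marginals as $\nu_0$. In particular, $\nu$ is nonzero and is carried by $[e^{-T},e^T]^P$.

*Edge coefficients.* Taking $x=e_j+e_l$ in (4) shows that $\exp\{\beta^m_{jl}F(1)^2\}$ has a finite positive limit. Thus $\beta^m$ converges to some $\beta\in\mathbb R^q$. Letting $m\to\infty$ in (4) and comparing with the case $m=0$ gives
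$$\int\lambda^x\,d\nu=\exp\{H_{\beta-\beta^0}(x)\}\int\lambda^x\,d\nu_0\qquad\text{for all }x. \tag{5}$$
At $x=ke_j+e_l$ with $j<l$, the exponent is $cF(k)$, where $c=(\beta_{jl}-\beta^0_{jl})F(1)$. Lemma 2, applied to the $j$-th marginals of $\lambda_l\,\nu_0(d\lambda)$ and $\lambda_l\,\nu(d\lambda)$, gives $c=0$. Hence $\beta=\beta^0$, and then $\nu=\nu_0$ by (5) and (F2).

*Random effects distributions.* Let $\varphi$ be continuous with compact support in $\mathbb R^P$. Define $\psi_m(\lambda)=\varphi(\log\lambda)A(\log\lambda,\beta^m)$ on $(0,\infty)^P$, and $\psi_m=0$ elsewhere. These functions are bounded and continuous, and they converge uniformly to $\psi_0$. Therefore
$$\int\varphi\,dG^m=\int\psi_m\,d\nu_m\to\int\psi_0\,d\nu_0=\int\varphi\,dG^0 .$$
As $G^m$ and $G^0$ are probability measures, $G^m\to G^0$ weakly, and the same holds for each marginal. Thus $\kappa_m\to\kappa^0$ along the subsequence, contradicting $\kappa_m\notin W$. $\blacksquare$
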